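# The Critical Intersection Angle for Multi-Manifold Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small an intersection angle can be before multi-manifold clustering (MMC) becomes impossible. Suppose $n$ points are sampled within distance $\tau$ of a union of $d$-dimensional $C^k$ manifolds, $d\ge2$, which may cross along sets of dimension $d-1$. We prove that the critical angle is
$$\Theta_c=\frac{n^{-(k-1)/d}}{\log n}+\tau^{1-1/k}.$$
Above a constant multiple of $\Theta_c$, a path-based algorithm of quasi-linear complexity misclassifies a vanishing fraction of the data. Below a smaller multiple, every algorithm misclassifies a constant fraction in the worst case. Because the logarithm is in the denominator, manifolds can be separated at angles smaller than the minimax error of tangent space estimation. We also replace transversality by a volume growth condition, which allows tangential contact, and find the minimax error under it up to constants. Without noise, if about $N\ge2$ points are individually ambiguous, the optimal number of errors has order $\min\{n,(N/\log N)^{d/(d-1)}\}$.

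**Keywords:** manifold learning, clustering, path-based methods, minimax rates, percolation

## 1 Introduction

High-dimensional data can often be described by a few low-dimensional pieces, and the pieces must be told apart before any of them can be studied. In multi-manifold clustering (MMC), one observes unlabeled points near a union of manifolds and asks which manifold produced each point. If the manifolds are far apart, proximity answers the question. If they intersect, one must decide how each sheet continues past the intersection, and this becomes harder as the angle $\Theta$ between the sheets decreases.

In subspace clustering (Elhamifar and Vidal, 2013) the components are flat, so a small angle can be measured over a long distance. Curvature removes this option. For disjoint $C^2$ surfaces, Arias-Castro et al. (2011) show that testing small tuples of points for flatness resolves gaps of order roughly $(\log n/n)^{2/d}$. For intersections of codimension one, their guarantees are limited to curves. Aamari and Berenfeld (2024) separate intersecting layers that have different dimensions.

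For intersecting curved manifolds of the same dimension, the existing theory treats the angle as a fixed positive constant. This includes the analysis of local PCA by Arias-Castro et al. (2017) and the spectral theory of García Trillos et al. (2023). It also includes the work of Chen and Li (2026), whose minimax bounds concern Laplacian eigenpairs rather than labels.

Our starting point is the largest angle path distance (LAPD) of Chen, Little and Narayan (2025), an infinity path distance (Little et al., 2020) on a graph of simplices. For two linear manifolds, they prove that LAPD separates the components when the simplex size exceeds suitable multiples of $\tau/\Theta$ and $(\log n/n)^{1/d}$. They point out that curvature limits the simplex size from above, and leave this effect unquantified. Their analysis raises a question about MMC itself: given the sample size, noise and smoothness, what is the smallest angle that any method can resolve?

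We answer this question up to constants, and obtain three results.

1. **Critical angle.** For noiseless $C^2$ manifolds the threshold is $n^{-1/d}/\log n$. Tangent spaces cannot be estimated to better than order $n^{-1/d}$ in this setting (Aamari and Levrard, 2019, Theorem 3).
2. **Tangential contact.** Under a volume growth condition with exponent $\gamma$ and no other restriction on the intersections, MMC is uniformly solvable exactly when $k\gamma>1$.
3. **Minimax error.** We give matching upper and lower bounds under that condition. One quasi-linear algorithm attains them without knowing $\Theta$, $\gamma$ or the number of manifolds.

The mechanism is suggested by LAPD. A single path determines an infinity path distance, so Chen et al. (2025) must exclude rare chains of simplices, of logarithmic length, that join different manifolds. We use a graph in which no link joins different manifolds. Rare chains then become useful, because one of them can carry the labels across an intersection that is unresolved everywhere else.

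Several tools come from earlier work. Polynomial pieces linked by good continuation appear in Arias-Castro et al. (2010). Our decomposition into cubes follows the method of Whitney extension theory (Stein, 1970; Fefferman, 2005), and we use the Euclidean case of the segment inequality of Cheeger and Colding (1996). The lower bounds are information-percolation arguments in the spirit of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Section 2 gives the model and an outline of the method, and Section 3 defines the algorithm. Section 4 states the theorems, Section 5 treats complexity, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Problem Setup and Method Overview

Fix integers $2\le d<D$ and $k\ge2$, and real numbers $\gamma>0$ and $\Lambda\ge1$. Positive constants $c,C$ depend only on these five numbers. The parameters $n\ge2$, $\tau\in[0,1]$ and $\Theta\in(0,1]$ are free. We write $q=D-d$ and $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_m\subset\mathbb R^D$.

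**Assumption 1 (Smooth components).** We have $m\le\Lambda$. Each $\mathcal M_j\subset B(0,\Lambda)$ is a compact, connected, $d$-dimensional $C^k$ submanifold without boundary. For every $p\in\mathcal M_j$, it coincides in $B(p,1/\Lambda)$ with a graph over its tangent plane at $p$, whose derivatives of orders $1,\dots,k$ are bounded by $\Lambda$.

**Assumption 2 (Sampling).** The triples $(\ell_i,z_i,x_i)$, $i\le n$, are i.i.d., with $z_i\in\mathcal M_{\ell_i}$ and $|x_i-z_i|\le\tau$. For measurable $S\subset\mathcal M_j$,
$$\Lambda^{-1}\mathrm{vol}_d(S)\le\mathbb P(\ell_i=j,\ z_i\in S)\le\Lambda\,\mathrm{vol}_d(S).$$

We call $z_i$ the clean point. Only the $x_i$ are observed. The error of an estimated labeling is
$$\mathrm{err}=\min_\pi\frac1n\#\{i:\hat\ell_i\ne\pi(\ell_i)\},$$
where $\pi$ ranges over injective relabelings. As in Arias-Castro et al. (2017), the noise is bounded and otherwise arbitrary. Uniform sampling from a union of thin tubes is included, by choosing the label uniformly among the tubes that contain the point.

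We use two conditions on how the manifolds meet.

**Assumption 3 (Volume growth).** For all $i\ne j$ and $t>0$,
$$\mathrm{vol}_d\{z\in\mathcal M_i:\mathrm{dist}(z,\mathcal M_j)\le t\}\le\Lambda(t/\Theta)^\gamma .$$

**Assumption 4 (Crossing at angle $\Theta$).** For all $i\ne j$, all $t>0$ and every ball $B$ of radius $b$,
$$\mathrm{vol}_d\{z\in\mathcal M_i\cap B:\mathrm{dist}(z,\mathcal M_j)\le t\}\le\Lambda\min(b,1)^{d-1}\,t/\Theta .$$

Assumption 4 is the curved version of the model of Chen et al. (2025). It holds, for suitable $\Lambda$, when the manifolds meet along a regular $(d-1)$-dimensional set $S$ and $\mathrm{dist}(z,\mathcal M_j)\gtrsim\Theta\,\mathrm{dist}(z,S)$ on $\mathcal M_i$. It implies Assumption 3 with $\gamma=1$.

Assumption 3 is a margin condition in the sense of Mammen and Tsybakov (1999), and it puts no pointwise bound on angles. If two manifolds separate like $\Theta\,\mathrm{dist}(z,S)^p$, where $S$ has codimension $c'$ in them, it holds with $\gamma=c'/p$.

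Throughout, we write
$$\rho=n^{-1/d},\qquad\omega=\tau^{1/k},\qquad v(s)=(s^k/\Theta)^\gamma,\qquad N=n\,v(\rho).$$
Thus $\rho$ is the typical spacing of the data. Up to a constant, $N$ bounds the expected number of clean points that lie within the interpolation error $\rho^k$ of a second manifold.

The idea of the method is as follows. Two sheets can be told apart in a cube of side $s\ge\omega$ if they differ there by much more than $s^k$ and the cube contains enough points. At scale $\rho$, a crossing is therefore surrounded by an unresolved band about $L=\rho^{k-1}/\Theta$ cubes wide. Smaller cubes would resolve the band, but they are usually empty. Along a fixed route across the band, all the cubes that are needed happen to be populated with probability $e^{-O(L)}$. Since $d\ge2$, there are polynomially many disjoint routes, and one of them succeeds as long as $L$ is a small multiple of $\log n$. The algorithm finds this route by searching all scales at once.

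## 3 Methodology

Section 3.1 reduces the problem to regions in which the manifolds are graphs. Section 3.2 constructs polynomial patches, which take the place of simplices. Section 3.3 links the patches and assigns labels. The constants $r_0,H,C_0,C_2,\beta$ used below are fixed in Appendix A and depend only on $(d,D,k,\Lambda)$.

### 3.1 Construction of Cylinders

**Definition 1 (Cylinder).** A cylinder consists of an origin, an orthonormal frame and a height $K\ge1$. Write $(u,y)\in\mathbb R^d\times\mathbb R^q$ for its coordinates, in units of $r_0$. Its *body* and its *shell* are, respectively,
$$\{|u|_\infty\le1,\ |y|\le2K\},\qquad\{|u|_\infty\le3,\ K\le|y|\le4K\}.$$
It is *accepted* if the body contains a data point and the shell contains none.

We examine a fixed finite family $\mathcal F$ of cylinders, given by Lemma A.1. In each accepted cylinder we translate and rescale so that the base of the body is $U=[0,1]^d$. The data points in the body are written $(u_i,y_i)$.

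A *cube* is a closed dyadic subcube $Q\subset U$, with side $s(Q)$. Distances in $U$ are measured in $\ell^\infty$, and $\|f\|_Q$ is the root mean square of $f$ over $Q$.

### 3.2 Construction of Patches

Set $s_{\min}=\max(\omega,1/n)$ and $s_1=(\log^2n/n)^{1/d}$. Let $s_0$ be the least power of two that is at least $\max(s_{\min},s_1)$.

The algorithm considers all cubes of side $s\ge s_{\min}$. To limit the cost, at scale $s$ it uses only the first $\min(n,\lceil s^{-d}\log^2n\rceil)$ samples, and it skips any cube that contains more than $\log^3n$ of them.

**Definition 2 (Patches).** Divide a cube $Q$ of side $s$ into $H^d$ equal subcubes, called *slots*. A *stencil* is a choice of one data point over each slot. Its least squares fit $P:\mathbb R^d\to\mathbb R^q$, among polynomials of degree less than $k$, is a *patch* if the root mean square residual is at most $C_0s^k$. The *list* $\mathcal L(Q)$ is a maximal family of patches with pairwise distances $\|P-P'\|_Q>C_2s^k$. A skipped cube has an empty list.

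### 3.3 Graph of Cubes and Clustering

**Definition 3 (Graph of cubes).** Let $\hat J=\max_Q|\mathcal L(Q)|$. The vertices of the graph $\mathcal G$ are the cubes with $|\mathcal L(Q)|=\hat J$. Two vertices are adjacent if they intersect and their sides differ by a factor of at most two.

Discarding the shorter lists is the denoising step. It removes every cube in which two sheets have merged or a sheet has been missed. If $\hat J=0$, we put all points of the body in one local cluster. Otherwise we proceed as follows.

Let $\hat{\mathcal C}$ be a component of $\mathcal G$ with the largest number of cubes of side $s_0$. Number the patches of one of its cubes from $1$ to $\hat J$, and propagate the numbers along a spanning tree. In passing from $Q$ to $Q'$, each patch of $Q'$ takes the number of the nearest member of $\mathcal L(Q)$ in $\|\cdot\|_Q$.

To label $(u_i,y_i)$, take a smallest cube of $\hat{\mathcal C}$ containing $u_i$, and use the number of the patch in its list that minimizes $|y_i-P(u_i)|$. If there is no such cube, use the number $1$. This divides the points of the body into *local clusters*.

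Finally, join two local clusters of accepted cylinders when they share at least $\beta n$ points. The connected components are the output clusters, and $\hat m$ is their number. Each point is labeled through the first accepted cylinder whose body contains it, or arbitrarily if there is none.

## 4 Main Results

We first bound the error of the algorithm (Theorem 1), then show that the bound cannot be improved (Theorem 2), and finally locate the critical angle (Theorem 3). For $k\gamma>1$ define
$$T_\rho=\frac1n\left(\frac{N}{\log(2+N)}\right)^{\frac d{d-1}},\qquad T_\omega=\left(\frac{v(\omega)}{\omega}\right)^{\frac d{d-1}},$$
$$\mathcal R=\min\{1,\ v(\rho)+v(\omega)+T_\rho+T_\omega\},$$
with $T_\omega=0$ when $\tau=0$. The terms $v(\rho)$ and $v(\omega)$ account for points that lie too close to two manifolds. The terms $T_\rho$ and $T_\omega$ account for regions *enclosed* by such points, which explains the isoperimetric exponent $d/(d-1)$.

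**Theorem 1 (Upper bound).** *Let $k\gamma>1$ and let Assumptions 1–3 hold. The algorithm of Section 3 satisfies*
$$\mathbb E\,\mathrm{err}+\mathbb P(\hat m\ne m)\le C\mathcal R .$$

*Proof.* See Appendix A. The main step is the bridge estimate, Proposition A.5, which is proved in Appendix D. ∎

**Remark.** If $k\gamma>d$, $\tau=0$ and $\Theta$ is fixed, then $n\mathcal R\to0$. Every label is then correct with probability tending to one, even if the manifolds are tangent.

Let $\mathfrak M$ be the minimax value of $\mathbb E\,\mathrm{err}$, over all estimators and all distributions satisfying Assumptions 1–3. In the lower bounds, $\Lambda_0$ is a constant depending only on $(d,D,k,\gamma)$.

**Theorem 2 (Lower bound).** *Let $\Lambda\ge\Lambda_0$, and suppose that $\gamma\le D-d$ or $D\ge2d+1$.*

*(a) If $1<k\gamma\le d$, then $\mathfrak M\ge c\mathcal R$ for all $n,\tau,\Theta$. If $k\gamma>d$, the same holds whenever $v(s)\ge s^d$ at $s=\max(\rho,\omega)$.*

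*(b) If $k\gamma\le1$, then $\mathfrak M\ge c$ for all $n,\tau,\Theta$.*

*Proof.* See Appendix B. ∎

**Remark.** Quadratic tangency along a $(d-1)$-dimensional set has $\gamma=1/2$. The corresponding class can be clustered consistently for $k=3$, but not for $k=2$.

**Remark.** For $k\gamma>1$ and $n\to\infty$, we have $\mathcal R\to0$ exactly when
$$\Theta\gg n^{-(k-1/\gamma)/d}(\log n)^{-1/\gamma}+\tau^{1-1/(k\gamma)}.$$
Intersections of higher codimension have larger $\gamma$, so they can be resolved at polynomially smaller angles. This quantifies the expectation of Chen et al. (2025) that codimension one is the hardest case.

For ordinary crossings, the problem passes from impossible to solvable within a constant factor of the angle. This is the main result of the article.

**Theorem 3 (Critical angle).** *Set $\gamma=1$, consider the distributions satisfying Assumptions 1, 2 and 4, and put*
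$$\Theta_c=\frac{n^{-(k-1)/d}}{\log n}+\tau^{1-1/k}.$$
*There are constants $c_*,C_*>0$ such that the following hold.*

*(a) If $\Theta\ge C_*\Theta_c$, the algorithm of Section 3 satisfies*
$$\mathbb E\,\mathrm{err}+\mathbb P(\hat m\ne m)\le C\big(n^{-1/(2d)}+\tau^{1/k}\big).$$

*(b) If $\Theta\le c_*\Theta_c$ and $\Lambda\ge\Lambda_0$, every estimator has $\mathbb E\,\mathrm{err}\ge c$ for some such distribution with $m=2$. When $D\ge2d+1$, this remains true if $\mathcal M_1\cap\mathcal M_2$ is a known $(d-1)$-sphere and the angle is exactly $\Theta$ at each of its points.*

*Proof.* See Appendix C. ∎

The noise terms in the lower bounds use a least favorable bounded noise distribution. They need not be necessary when the noise has a known law, such as the uniform law on a tube. The sampling terms are proved with no noise at all.

## 5 Implementation and Complexity

**Algorithm 1.** *Input:* $x_1,\dots,x_n$ and $d,k,\Lambda,\tau$. *Output:* labels and $\hat m$.

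1. Find the accepted cylinders in $\mathcal F$.
2. In each, compute the lists $\mathcal L(Q)$ of the nonempty cubes of side at least $s_{\min}$.
3. Build $\mathcal G$, select $\hat{\mathcal C}$, and form the local clusters.
4. Join the local clusters that share at least $\beta n$ points.

There are $O(1)$ cylinders, $O(\log n)$ scales and $O(n)$ nonempty cubes at each scale. A cube that is not skipped has at most $(\log n)^{3H^d}$ stencils, and each is fitted in $O(1)$ arithmetic operations. The graph $\mathcal G$ has bounded degree. The total cost is therefore $O(n(\log n)^C)$ on every input. The constants are large, so the algorithm is a proof of attainability and not a practical replacement for LAPD. We report no experiments.

## 6 Conclusion

We have determined the smallest intersection angle at which MMC is possible, and the minimax error under a condition that permits tangential contact. In both results, the deciding issue is whether some path of well-sampled cubes crosses the region in which the manifolds are nearly indistinguishable.

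Open questions include adaptation to unknown $k$ and $\tau$, sharp bounds for components of different dimensions or with boundary, and the existence of a single critical constant in Theorem 3.

## Appendix A. Proof of Theorem 1

We may assume $\mathcal R\le c_0$ for a small constant $c_0$, since otherwise the claim is trivial. As $\Theta\le1$, we have $v(\rho)\ge\rho^{k\gamma}$ and $v(\omega)\ge\tau^\gamma$. Hence $n$ is large, $\tau$ is small and $N\le n$. A probability is called *negligible* if it is at most $Ce^{-c\log^2n}$, and therefore at most $Cv(\rho)$. We write $|S|$ for Lebesgue measure.

### A.1 Cylinders

Call a cylinder *valid* if $\mathcal M$ misses the set $\{|u|_\infty\le5/2,\ 3K/2\le|y|\le7K/2\}$. Validity does not depend on the data.

**Lemma A.1.** *There are $r_0>0$ and a finite family $\mathcal F$, depending only on $(d,D,k,\Lambda)$, with the following properties.*

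*(i) For each $p\in\mathcal M$, some cylinder in $\mathcal F$ has a body containing $B(p,r_0/2)$ and a shell at distance more than $r_0/2$ from $\mathcal M$.*

*(ii) In a valid cylinder of $\mathcal F$, each $\mathcal M_j$ either misses $Z=\{|u|_\infty\le2,\ |y|\le3K\}$, or meets $Z$ exactly in the graph of a map $f_j:[-2,2]^d\to\mathbb R^q$ with $|f_j|<3K/2$ and $\|f_j\|_{C^k}\le C$.*

*Proof.* We measure lengths in units of $r_0$, which is chosen after the frames and heights. By Assumption 1, in a ball of any fixed radius, each manifold meeting the ball is arbitrarily $C^1$-close to an affine plane once $r_0$ is small.

(i) In a generic frame, finitely many given $d$-planes are all graphs over the $u$-coordinates. By compactness of the Grassmannian, there are finitely many frames and a number $S_0$ such that any $\lfloor\Lambda\rfloor$ planes have slope at most $S_0$ in one of these frames. Let $\mathcal F$ use these frames, the origins in a $1/10$-net of the ball in Assumption 1, and the heights
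$$K=8^iK_0,\qquad 0\le i\le\lfloor\Lambda\rfloor,\qquad K_0=20\sqrt d\,(S_0+1).$$

Given $p$, choose the nearest origin. Choose a frame suited to the manifolds that meet the ball of radius $10^3\sqrt d\,8^\Lambda K_0$ about $p$. Within this ball and over $\{|u|_\infty\le4\}$, the values of $|y|$ on any one manifold lie in an interval of length $K_0$. The intervals $[K-1,4K+1]$ are more than $K_0$ apart, and there are more than $m$ of them. One of them is therefore missed by every manifold, and its height has the required property.

(ii) Let $p\in\mathcal M_j\cap Z$. Validity gives $|y(p)|<3K/2$. Suppose $T_p\mathcal M_j$ contains a vector $(a,b)$ with $|b|=1$ and $|a|\le1/(20K)$. The ray from $p$ in this direction reaches $|y|=5K/2$ while $|u|_\infty\le2.2$. A nearby point of $\mathcal M_j$ then contradicts validity. So the tangent plane is a graph of slope at most $20K$.

By the implicit function theorem, $\mathcal M_j\cap\{|u|_\infty\le2,\ |y|\le100\sqrt dK\}$ is a graph over $[-2,2]^d$ with bounded $C^k$ norm. This graph is connected and contains $p$, so validity forces $|f_j|<3K/2$ throughout. ∎

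Until Section A.5, fix a valid cylinder $\chi$ in which the set $J$ of manifolds meeting $Z$ is nonempty. We call their graphs *sheets* and use the rescaled coordinates of Section 3.1. The assumptions have three consequences.

- A data point in the body has clean point $(\bar u_i,f_{\ell_i}(\bar u_i))$, with $|u_i-\bar u_i|+|y_i-f_{\ell_i}(u_i)|\le C\tau$.
- For $j\in J$, the probability that a sample has label $j$ and a clean point on sheet $j$ over a set $S$ is comparable to $|S|$.
- On the domain of the $f_j$, the function $g(u)=\min\{1,\min_{j\ne j'}|f_j(u)-f_{j'}(u)|^{1/k}\}$ satisfies
$$|\{g\le t\}|\le Cv(t)\qquad(t>0).\tag{1}$$

If $s\ge s_{\min}$, then $\tau\le s^k$, and $\tau/s\le\tau^{1-1/k}$ is small.

### A.2 Patches

**Lemma A.2.** *The constants $H,C_0,C_1$ can be chosen so that each patch $P$ on a cube $Q$ of side $s\ge s_{\min}$ satisfies, for some $j\in J$,*
$$|P(u)-f_j(u)|\le C_1\big(s+\mathrm{dist}(u,Q)\big)^k\qquad(u\in U).\tag{2}$$
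*Moreover, every stencil drawn entirely from sheet $j$ gives a patch satisfying (2) for that $j$.*

*Proof.* Let $T_j$ be the Taylor polynomial of $f_j$, of degree $k-1$, at the center of $Q$. Choose $C_0$ so that $|y_i-T_j(u_i)|\le C_0s^k$ for all data points of sheet $j$ over $Q$. A stencil drawn from one sheet then gives a patch.

For any patch $P$, some sheet $j$ supplies at least $H^d/\Lambda$ points of its stencil. At these points, $p=P-T_j$ has size at most $(H^{d/2}+1)C_0s^k$. Let $S$ be the union of their slots.

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4d|Q|/|S|)^{k-1}\sup_S|p|$ for a polynomial of degree less than $k$ and a measurable $S\subset Q$ of positive measure. Equivalence of norms gives $\sup_Q|\nabla p|\le Cs^{-1}\sup_Q|p|$. Therefore
$$\sup_Q|p|\le(4d\Lambda)^{k-1}\Big((H^{d/2}+1)C_0s^k+\frac CH\sup_Q|p|\Big).$$
For large $H$ the last term can be absorbed, giving $\sup_Q|p|\le Cs^k$. Hence $|p(u)|\le Cs^k(1+\mathrm{dist}(u,Q)/s)^{k-1}$, and Taylor's theorem gives (2). ∎

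Put $C_2=2(1+3^k)C_1$. We say that a patch is *attached* to $j$ if (2) holds. Two members of a list cannot be attached to the same sheet, so $|\mathcal L(Q)|\le|J|$. Call $Q$ *full* if equality holds. Its list is then in bijection with the sheets.

Suppose two full cubes $Q,Q'$ intersect and have side ratio at most two. By (2), their patches attached to the same sheet differ by at most $C_2s(Q)^k/2$ in $\|\cdot\|_Q$. Nearest-patch matching therefore preserves the sheet. Consequently, **if some cube is full, then $\hat J=|J|$ and every link in $\mathcal G$ is correct.**

A set of samples *fills* $Q$ if, for every slot and every $j\in J$, it contains a sample with label $j$ whose clean point lies on sheet $j$ over the middle half of the slot. When $s(Q)\ge s_{\min}$, the observed point then lies over that slot. A cube of any size is *blurred* if $\|f_j-f_{j'}\|_Q\le3C_2s(Q)^k$ for some $j\ne j'$.

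**Lemma A.3.** *Suppose a cube of side $s\ge s_{\min}$ is neither skipped nor blurred, and is filled by the samples used at its scale. Then it is full.*

*Proof.* Each sheet supplies a patch, and these patches are more than $(3C_2-2C_1)s^k>2C_2s^k$ apart. By maximality, each is within $C_2s^k$ of a member of the list. Those members must be distinct. ∎

### A.3 The Local Resolution

Define the 1-Lipschitz function
$$\sigma(u)=\min\Big\{1,\ \inf_{Q\text{ blurred}}\big(s(Q)+\mathrm{dist}(u,Q)\big)\Big\}.$$
If $Q$ is blurred for $j,j'$, the Taylor polynomial of $f_j-f_{j'}$ at its center is $O(s(Q)^k)$ on $Q$. Extrapolating as in Lemma A.2 gives $g(u)\le C(s(Q)+\mathrm{dist}(u,Q))$. Together with (1), this yields
$$g\le C_3\sigma,\qquad|\{\sigma\le t\}|\le Cv(t).\tag{3}$$

Call $Q$ *clear* if $\inf_Q\sigma>2s(Q)$. A clear cube is not blurred, and its subcubes are clear. The maximal clear cubes are the *Whitney cubes*. They have disjoint interiors and cover $\{\sigma>0\}$. The parent of a Whitney cube $Q$ is not clear, so
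$$2s(Q)<\sigma\le6s(Q)\quad\text{on }Q.\tag{4}$$
In particular, Whitney cubes that touch have side ratio at most two.

Let $\alpha=k\gamma-1>0$ and $\phi(t)=\min(t^{-\alpha/2},t^{-2\alpha})$. We measure the difficulty of passing through a point by
$$W=\frac{\phi(\sigma/\rho)}{\sigma},\qquad W'=\frac{\mathbf 1\{\sigma\le16s_{\min}\}}{s_{\min}}.$$
Apply (3) to the sets $\{2^{i-1}\rho<\sigma\le2^i\rho\}$ and $\{\sigma\le16s_{\min}\}$. Since $\sum_{i\in\mathbb Z}2^{i\alpha}\phi(2^i)<\infty$, we obtain
$$\int_UW\le C\frac{v(\rho)}\rho,\qquad\int_UW'\le C\frac{v(s_{\min})}{s_{\min}}.\tag{5}$$

Put $s_*=\max(2\rho,s_{\min})$, and let $\varepsilon$ be the small constant fixed in Appendix D. A cube $B$ of side $b\ge s_*$ is *light* if
$$\int_BW\le\varepsilon b^{d-1}\log(b/\rho)\qquad\text{and}\qquad\int_BW'\le\varepsilon b^{d-1},\tag{6}$$
and *heavy* otherwise. Let $\mathcal H$ be the union of the heavy cubes. This set is deterministic.

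**Lemma A.4.** $|\mathcal H|\le C(T_\rho+T_\omega)$.

*Proof.* The maximal heavy cubes have disjoint interiors. Consider those that violate the first condition in (6), and write $t=b/\rho\ge2$. By (5), $\sum t^{d-1}\log t\le CN$. If there is such a cube, define $t_*\ge2$ by $t_*^{d-1}\log t_*=CN$. Then every $t$ is at most $t_*$, and $t_*^{d-1}\le CN/\log(2+N)$. Hence
$$\sum b^d\le C\rho^d\frac{t_*}{\log t_*}\sum t^{d-1}\log t\le C\rho^dt_*^d\le CT_\rho.$$

For the cubes that violate the second condition, (5) gives
$$\sum b^d\le\Big(\sum b^{d-1}\Big)^{\frac d{d-1}}\le C\Big(\frac{v(s_{\min})}{s_{\min}}\Big)^{\frac d{d-1}}.$$
This equals $CT_\omega$ if $s_{\min}=\omega$. If $s_{\min}=1/n$, it is at most $CT_\rho$, because $v(s_{\min})/s_{\min}=(n\rho)^{-\alpha}v(\rho)/\rho$, while $n\rho\ge\sqrt n$ and $N\le n$. ∎

Since $\mathcal R\le c_0$, the lemma shows that $U$ itself is light.

Let $\Pi$ consist of a Poisson$(n/2)$ number of independent samples. A cube is *open* if it is clear, has side at least $s_{\min}$, and is filled by $\Pi$. Cubes with disjoint interiors are open independently. A clear cube of side $s\ge s_{\min}$ is open with probability at least $(1-e^{-c(s/\rho)^d})^{\Lambda H^d}$. For such a cube, therefore,
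$$\mathbb P(Q\text{ is not open})\le Ce^{-c(s/\rho)^d},\qquad\mathbb P(Q\text{ is open})\ge e^{-C\phi(s/\rho)}.\tag{7}$$

Join open Whitney cubes that touch. Put $\delta=2^{-d-1}$, and say that a cube $B$ is *dominated* if one of the resulting components covers more than a fraction $1-\delta$ of $B$.

**Proposition A.5 (Bridge estimate).** *Let $\theta=1/(4+8\alpha)$. Every light cube $B$ of side $b$ satisfies*
$$\mathbb P(B\text{ is not dominated})\le C\exp\big(-c(b/\rho)^{\theta/2}\big).$$

*Proof.* See Appendix D. ∎

### A.4 Errors in One Cylinder

If $\hat J=|J|$, each local cluster is attached to a sheet. Let $\mathcal E_\chi$ count the points of the body that are assigned to a wrong sheet, and set $\mathcal E_\chi=n$ if $\hat J\ne|J|$. We claim that
$$\mathbb E\,\mathcal E_\chi\le Cn\big(v(\rho)+v(\omega)+|\mathcal H|\big).\tag{8}$$

Fix an index $i\le n$. Extend the sample to an infinite i.i.d. sequence, and take an independent $n'\sim\mathrm{Poisson}(n/2)$. Let $\Pi$ be the first $n'$ samples other than the $i$th, so that $\Pi$ is independent of sample $i$. Let $\Omega_1$ be the event that:

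- $n'<n$ and no cube is skipped;
- every cube of side at least $s_0$ is filled by the samples used at its scale;
- $U$ is dominated.

Binomial tail bounds, a union bound over at most $2n^d$ cubes, and Proposition A.5 show that $\mathbb P(\Omega_1^c)$ is negligible.

All $n$ samples are used at scales below $s_1$. On $\Omega_1$, Lemma A.3 therefore shows that every open cube is full, as is every clear cube of side at least $s_0$. Thus $\hat J=|J|$, and the component dominating $U$ lies in one component $\mathcal C$ of $\mathcal G$.

*The algorithm selects $\mathcal C$.* Since $\mathcal R<1$, we have $v(\rho)\le\rho\log(2+n)$, so $v(s_1)=v(\rho)(\log n)^{2k\gamma/d}$ is small. Also $v(s_{\min})\le c_0$. Cubes of side $s_0$ that are not clear lie in $\{\sigma\le3s_0\}$, which by (3) has measure at most $1/4$. Each clear cube of side $s_0$ is joined in $\mathcal G$ to its Whitney cube through its ancestors. The dominating component covers more than $7/8$ of $U$. Hence $\mathcal C$ contains more than $5/8$ of the cubes of side $s_0$, and $\hat{\mathcal C}=\mathcal C$.

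*The label of sample $i$.* Let $A\ge\max(2,6C_3)$ be a large constant, and condition on sample $i$. Suppose it lies in the body, with $u_i\notin\mathcal H$ and $g(u_i)\ge As_*$. Choose a cube $Q\ni u_i$ of side $s\in[g(u_i)/A,\,2g(u_i)/A)$. By (3), $Q$ is clear. Since $u_i\notin\mathcal H$, all its ancestors are light.

Sum (7) and Proposition A.5 over $Q$ and its ancestors. With probability at least
$$1-C\exp\big(-c(g(u_i)/\rho)^{\theta/2}\big),\tag{9}$$
the clear ones are all open and the others are all dominated.

Suppose that this happens and that $\Omega_1$ holds. Then $Q$ is joined in $\mathcal G$ to its Whitney cube, which is dominated by its own component. A component that dominates a cube covers more than half of each child. It therefore equals any component that dominates a child. Induction along the ancestors gives $Q\in\hat{\mathcal C}$.

The cube used to label sample $i$ thus has side at most $s$. By (2), the correct patch is within $Cs^k$ of $y_i$, and every other patch is at distance at least $g(u_i)^k-Cs^k$. For large $A$, the label is correct.

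*Summation.* Since $|u_i-\bar u_i|\le C\tau$, the probability of lying in the body with $u_i\in\mathcal H$ is at most $C|\mathcal H|$. Likewise, (1) bounds the probability of lying in the body with $g(u_i)\le t$ by $Cv(t)$, for $t\ge s_{\min}$. Summing the failure probability in (9) over dyadic ranges of $g(u_i)$ gives at most $Cv(s_*)$. The event $g(u_i)<As_*$ contributes the same order. As $v(s_*)\le C(v(\rho)+v(\omega))$, this proves (8).

### A.5 Joining the Cylinders

Let $\Omega_0$ be the event that, for each $j$ and $p\in\mathcal M_j$, the ball $B(p,r_0/8)$ contains at least $2\beta n$ clean points with label $j$. For small $\beta$, a finite net and binomial tail bounds give $\mathbb P(\Omega_0^c)\le Ce^{-cn}$.

We have $\tau\le r_0/8$. On $\Omega_0$, every point of $\mathcal M$ is within $r_0/4$ of the data, so every accepted cylinder is valid. The cylinders of Lemma A.1(i) are accepted, and their bodies cover the data.

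Let $\mathcal E$ be the sum of $\mathcal E_\chi$ over valid cylinders with $J\neq\emptyset$. Suppose that $\Omega_0$ holds and $\mathcal E<\beta n$. Two local clusters attached to different manifolds share at most $\mathcal E$ points, so they are not joined.

Next let $p,p'\in\mathcal M_j$ with $|p-p'|\le r_0/4$. Take any accepted cylinders whose bodies contain $B(p,r_0/2)$ and $B(p',r_0/2)$. Both bodies contain $B(p,r_0/4)$, which holds at least $2\beta n$ data points with label $j$. Their clusters attached to $j$ are therefore joined.

Every accepted cylinder with a sheet $j$ contains such a ball, centered at the point of that sheet over the center of the base. Since $\mathcal M_j$ is connected, all local clusters attached to $j$ lie in one component. Thus $\hat m=m$ and $\mathrm{err}\le\mathcal E/n$. Markov's inequality and (8) give
$$\mathbb E\,\mathrm{err}+\mathbb P(\hat m\ne m)\le C\Big(v(\rho)+v(\omega)+\max_\chi|\mathcal H_\chi|\Big),\tag{10}$$
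where $\mathcal H_\chi$ is the heavy set of $\chi$. Lemma A.4 completes the proof. ∎

## Appendix B. Proof of Theorem 2

We construct two manifolds with an island surrounded by a moat, in such a way that the labels on the island can be exchanged without changing the data. Constants in the construction depend only on $(d,D,k,\gamma)$.

### B.1 The Construction

Fix a smooth compact convex hypersurface $\Sigma\subset\mathbb R^{d+1}\subset\mathbb R^D$ that contains the flat ball $\{x\in\mathbb R^d:|x|\le10d\}$. It has a global orthonormal normal frame, which gives tubular coordinates $\Psi(p,y)$ for $p\in\Sigma$ and small $y\in\mathbb R^q$. For $h:\Sigma\to\mathbb R^q$, put
$$\mathcal M_\pm=\{\Psi(p,\pm h(p)):p\in\Sigma\}.$$
Draw $p_i$ uniformly from $\Sigma$ and, independently, $\ell_i$ uniformly from $\{\pm1\}$. Set $z_i=\Psi(p_i,\ell_ih(p_i))$.

If $\|h\|_{C^k}$ is below a small constant, Assumption 1 and the density bounds of Assumption 2 hold for $\Lambda\ge\Lambda_0$. Since $\Psi$ is bi-Lipschitz and $h$ is Lipschitz,
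$$\mathrm{dist}\big(\Psi(p,\pm h(p)),\mathcal M_\mp\big)\ge c|h(p)|.\tag{11}$$

Take $r>0$, a radius $a\in[2\sqrt d\,r,1]$, and an integer $1\le L\le a/r$. A site $\nu\in\mathbb Z^d$ is *inner* if $|r\nu|\le a$, *outer* if $|r\nu|>a+\sqrt dLr$, and *middle* otherwise. A *cell* is a closed cube of the lattice $r\mathbb Z^d$. No cell has both an inner and an outer vertex.

The *island* is the union of the cells with only inner vertices, and it contains $B(0,a/2)$. The *moat* is the union of the cells with a middle vertex, and it lies in $\{\,||x|-a|\le2\sqrt dLr\}$. The rest of $\Sigma$ is the *mainland*.

Give all inner sites one common uniform sign $\xi_\nu$. Give the middle sites independent uniform signs, and the outer sites the sign $+1$. Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_\nu\psi(x-\nu)=1$. Define
$$G_\xi(x)=\sum_\nu\xi_\nu\,\psi(x/r-\nu)\,V_\nu .$$
Here $V_\nu=V_*\in\mathbb R^q$ at inner and outer sites. At middle sites, $V_\nu$ is one of $2^d$ further vectors, selected by $\nu\bmod2$. We extend $G_\xi$ by $V_*$ to the whole mainland.

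**Lemma B.1.** *Suppose $\gamma\le q$ or $q>d$. The $2^d+1$ vectors can be fixed, with $V_*\ne0$, so that for all parameters and signs, every cell $E$, every ball $B$ of radius $b$ and all $t>0$,*
$$|E\cap\{|G_\xi|\le t\}|\le Cr^dt^\gamma,\qquad|E\cap B\cap\{|G_\xi|\le t\}|\le C\min(b,r)^{d-1}rt .$$
*If $q>d$, then also $|G_\xi|\ge c$.*

*Proof.* After a cell is rescaled to $[0,1]^d$, $G_\xi$ is one of finitely many expressions, each linear in the vectors. The middle vertices of a cell use distinct vectors, and its other vertices share one sign. So at each point of a neighborhood of the cell, some vector has a nonzero coefficient. Each expression is therefore a submersion as a function of the point and the vectors. By the parametric form of Sard's theorem, for almost every choice of vectors, $0$ is a regular value of all these finitely many maps. Fix such a choice with $V_*\ne0$.

If $q>d$, the maps have no zeros, and all claims follow by compactness. If $q\le d$, the implicit function theorem bounds the volume of the sublevel set by $C\min(t^q,1)\le Ct^\gamma$. For the second bound, cover the zero set by finitely many boxes, on each of which some partial derivative of some component is bounded away from zero. Integrating along that coordinate first gives the result. ∎

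Every field $h_\xi$ used below has the following property. On each cell it is an odd function of the signs at that cell's vertices, and on the mainland it does not depend on $\xi$.

A cell is *occupied* if it contains some $p_i$. A *crossing* is a chain of occupied moat cells in which consecutive cells intersect, the first has an inner vertex, and the last has an outer vertex.

**Lemma B.2.** *Averaged over $\xi$, every estimator has $\mathbb E\,\mathrm{err}\ge ca^d$ in each of the following situations.*

*(i) There is no noise, and a crossing has probability at most $1/2$.*

*(ii) We have $|h_\xi|\le\tau$ on the moat, and $x_i=p_i$ when $p_i$ is in the moat, while $x_i=z_i$ otherwise.*

*Proof.* (i) Condition on base points for which there is no crossing. Let $\mathcal K$ consist of the inner sites and the vertices of all occupied moat cells reachable from them by a chain. Then $\mathcal K$ contains no outer site, and each occupied cell has all or none of its vertices in $\mathcal K$.

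Reverse $\xi_\nu$ for $\nu\in\mathcal K$, and reverse $\ell_i$ for the samples in cells whose vertices are in $\mathcal K$. This involution preserves the conditional law of $(\xi,\ell)$. It also preserves every product $\ell_ih_\xi(p_i)$, and hence the data. It reverses the labels on the island and fixes those on the mainland.

For $i\ne j$, the event that $p_i$ is on the island, $p_j$ is on the mainland and there is no crossing has probability at least $ca^d$. Indeed, only the other $n-2$ points can then create a crossing. On this event, any estimator decides whether $\ell_i=\ell_j$ incorrectly with probability $1/2$. An incorrectly decided pair contains a misclassified point under every relabeling, so the fraction of such pairs is at most $2\,\mathrm{err}$.

(ii) Reverse the inner sign and the labels on the island. The observations from the moat do not depend on signs or labels, so the data are unchanged. The same argument with pairs applies. ∎

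**Lemma B.3.** *If $r=\rho/(10\sqrt d)$ and $L=\lceil\log(a/r)\rceil$, a crossing has probability at most $1/2$.*

*Proof.* A shortest crossing consists of at least $L+1$ distinct cells. There are at most $(3a/r)^d$ choices for the first cell and $3^d$ for each later one. Any $L+1$ given distinct cells are all occupied with probability at most $(nr^d)^{L+1}$. The probability of a crossing is thus at most
$$(3a/r)^d\,3^{dL}\,10^{-d(L+1)}\le(3/10)^d(3e/10)^{dL}<1/2 .\qquad∎$$

### B.2 Volume Growth

We use the regularized distance theorem (Stein, 1970, Chapter VI, Theorem 2). For any closed set $F$, it gives a smooth function on the complement of $F$ that is comparable to $\mathrm{dist}(\cdot,F)$ and whose derivatives of order $j$ are $O(\mathrm{dist}(\cdot,F)^{1-j})$. The constants do not depend on $F$.

Apply it to the moat, viewed in $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$, and evaluate at $(x,r)$. This gives a smooth function $\Delta(x)\asymp r+\mathrm{dist}(x,\text{moat})$ with $|D^j\Delta|\le C\Delta^{1-j}$. Using a fixed cutoff on $5d\le|x|\le6d$, continue $\Delta$ by $1$ to the rest of $\Sigma$. Set
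$$h_\xi=\varepsilon_0\,\Delta^kG_\xi .$$
On the moat, $\Delta\asymp r$ and $|D^jG_\xi|\le Cr^{-j}$. Elsewhere $G_\xi$ is locally constant. Hence $\|h_\xi\|_{C^k}\le C\varepsilon_0$, and we fix $\varepsilon_0$ small.

**Lemma B.4.** *If $k\gamma\ge1$ and $a^{d-1}Lr\le Cv(r)$, then Assumption 3 holds for every $\xi$, provided $\Lambda\ge\Lambda_0$.*

*Proof.* By (11), it suffices to bound the volume of $\{|h_\xi|\le t\}$. By Lemma B.1, the moat contributes at most
$$Ca^{d-1}Lr\,(t/r^k)^\gamma\le C(t/\Theta)^\gamma .$$
Put $s=Ct^{1/k}$. The complement of the moat contributes nothing unless $s\ge r$, and then contributes at most $C\big(a^{d-1}(Lr+s)+\min(s,1)^d\big)$.

Since $k\gamma\ge1$, we have $a^{d-1}(Lr+s)\le Cv(r)s/r\le Cv(s)$. The power function $v(s)/s^d$ is at least $c$ at $s=r$ and at least $1$ at $s=1$. Hence $\min(s,1)^d\le Cv(s)$ for all $s\ge r$. Finally, $v(s)\le C(t/\Theta)^\gamma$. ∎

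### B.3 Choice of Parameters

*Sampling.* If $N\ge1$, take
$$r=\frac{\rho}{10\sqrt d},\qquad a=\min\Big\{1,\ \rho\max\Big(1,\frac N{\log(2+N)}\Big)^{\frac1{d-1}}\Big\},\qquad L=\lceil\log(a/r)\rceil .$$
Then $L\le C\log(2+N)$, so $a^{d-1}Lr\le C\rho^dN\le Cv(r)$. Lemmas B.2(i), B.3 and B.4 give $\mathfrak M\ge c\min(1,T_\rho)$.

*Noise.* If $\tau>0$ and $v(\omega)\ge\omega^d$, take
$$r=\frac{\omega}{10\sqrt d},\qquad a=\min\big\{1,(v(\omega)/\omega)^{\frac1{d-1}}\big\},\qquad L=1 .$$
Then $a^{d-1}r\le Cv(r)$, and $|h_\xi|\le C\varepsilon_0r^k\le\tau$ on the moat. Lemmas B.2(ii) and B.4 give $\mathfrak M\ge c\min(1,T_\omega)$.

*Part (a).* In both cases of the statement, $v(s)\ge s^d$ at $s=\max(\rho,\omega)$.

If $\omega>\rho$, then $v(\rho)\le v(\omega)\le T_\omega$. Also $T_\rho\le CT_\omega$, because $v(s)/s$ is increasing. The noise bound therefore suffices.

If $\omega\le\rho$, then $N\ge1$ and $v(\omega)\le v(\rho)\le CT_\rho$. Either the noise bound applies, or $T_\omega\le\omega^d\le1/n\le CT_\rho$. Together with the sampling bound, this gives $\mathfrak M\ge c\mathcal R$.

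*Part (b).* The class with $\gamma=1/k$, $\Theta=1$ and $\tau=0$ is contained in every class under consideration. For this class $v(r)=r$. Take $a=L=1$ and $r=c/n$, with $c$ so small that the moat is empty with probability at least $1/2$. Lemmas B.2(i) and B.4 give $\mathfrak M\ge c$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** The hypothesis gives $v(\rho)\le\rho\log n/C_*$ and $v(\omega)\le\omega/C_*$. We take $C_*$ large. We may then assume that $n$ is large and $\tau$ is small, since otherwise the bound is trivial. It follows that $\mathcal R\le c_0$, so (10) applies.

Assumption 4 and the inequality $g\le C_3\sigma$ give $|B\cap\{\sigma\le t\}|\le Cb^{d-1}v(t)$ for each cube $B$ of side $b$. The computation leading to (5) now yields
$$\int_BW\le\frac C{C_*}b^{d-1}\log n,\qquad\int_BW'\le Cb^{d-1}\frac{s_{\min}^{k-1}}{\Theta}\le\frac C{C_*}b^{d-1}.$$
For large $C_*$, no cube violates the second condition in (6), and a cube that violates the first has $b\le\rho^{2/3}$. By (5), the maximal heavy cubes satisfy $\sum b^{d-1}\le C\log n$. Hence $|\mathcal H|\le C\rho^{2/3}\log n\le C\rho^{1/2}$, and (10) proves the claim.

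**Part (b).** We use the construction of Section B.1 with $a=1$. If the first term of $\Theta_c$ is the larger, take $r=\rho/(10\sqrt d)$ and $L=\lceil\log(1/r)\rceil$. Otherwise take $r=\omega/(10\sqrt d)$ and $L=1$. In both cases,
$$\Theta L\le Cc_*r^{k-1}.\tag{12}$$

Let $S$ be the unit sphere in the flat part of $\Sigma$. Fix a smooth function $\zeta:\Sigma\to\mathbb R$ that equals $|x|-1$ near $S$ and has no other zeros. On the moat, $|\zeta|\le CLr$. Define
$$h_\xi=\begin{cases}\Theta\sqrt{\zeta^2+L^2r^2}\;G_\xi,&q\le d,\\[2pt]\tan(\Theta/2)\,\zeta\,G_\xi/|G_\xi|,&q>d.\end{cases}$$
The product rule and (12) give $\|h_\xi\|_{C^k}\le C\Theta Lr^{1-k}\le Cc_*$. So Assumptions 1 and 2 hold for small $c_*$.

We verify Assumption 4 using (11). It suffices to consider balls of radius $b\le1$. If $q>d$, then $|h_\xi|\ge c\Theta|\zeta|$ everywhere. If $q\le d$, the same holds off the moat. The set $\{|\zeta|\le Ct/\Theta\}$ has volume at most $Cb^{d-1}t/\Theta$ in a ball of radius $b$.

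It remains to treat the moat when $q\le d$. The ball meets at most $CL(1+b/r)^{d-1}$ moat cells. By Lemma B.1, each contributes at most $C\min(b,r)^{d-1}r\cdot t/(\Theta Lr)$. Their total is again at most $Cb^{d-1}t/\Theta$.

For the first choice of $r$ and $L$, Lemmas B.3 and B.2(i) give $\mathbb E\,\mathrm{err}\ge c$. For the second, $|h_\xi|\le C\Theta r\le\tau$ on the moat, and Lemma B.2(ii) gives the same conclusion.

Finally, suppose $q>d$. Then $h_\xi$ vanishes exactly on $S$, so $\mathcal M_+\cap\mathcal M_-=S$ for every $\xi$. At $x\in S$, the two tangent planes share $T_xS$. Their remaining directions are $\big(x,\pm\tan(\Theta/2)\,G_\xi(x)/|G_\xi(x)|\big)$, and these make the angle $\Theta$. ∎

## Appendix D. Bridge Estimate: Proof of Proposition A.5

Put
$$t=b/\rho,\qquad w=\lceil t^\theta\rceil,\qquad\lambda=w\rho,\qquad\lambda'=2\sqrt d\,w\lambda .$$
We choose $\varepsilon$ small. We may then assume that $t$ is large, by enlarging the constant in the proposition. Call a Whitney cube *small* if its side is at most $\lambda$. We will connect most pairs of points of $B$ by trying $w$ parallel segments.

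*Step 1: Most points are far from the difficult region.* Call $x\in B$ *deep* if $\sigma(x)>8(\lambda'+s_{\min})$ and $\mathrm{dist}(x,\partial B)>\lambda'$. On $\{\sigma\le16\lambda'\}$ we have
$$W\ge c\rho^{-1}w^{-2(1+2\alpha)}\ge c\rho^{-1}t^{-1/2}.$$
By (6) and $b\ge s_{\min}$,
$$|B\cap\{\sigma\le16\lambda'\}|\le Cb^dt^{-1/2}\log t,\qquad|B\cap\{\sigma\le16s_{\min}\}|\le\varepsilon b^d .$$
Also $\lambda'/b\le Ct^{2\theta-1}$. So all but a fraction $2\varepsilon$ of $B$ is deep.

*Step 2: Most pairs have many cheap segments.* For $x\ne y$, choose a unit vector $e\perp y-x$ as a measurable function of $y-x$. This is possible because $d\ge2$. Define
$$o_l=2\sqrt d\,l\lambda e,\qquad\Gamma_l=[x+o_l,\,y+o_l],\qquad1\le l\le w .$$
No small cube meets two of these segments. If $x$ and $y$ are deep, the segments lie in $B$, and $\sigma>7(\lambda'+s_{\min})$ on the *connectors* $[x,x+o_l]$ and $[y,y+o_l]$.

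Let $F=W/\log t+W'$, so that $\int_BF\le2\varepsilon b^{d-1}$. The segment inequality gives
$$b^{-2d}\iint_{B^2}\Big(\int_{[x,y]}F\Big)\,dx\,dy\le Cb^{1-d}\int_BF\le C\varepsilon .$$
To see this, parametrize the segment by $(1-s)x+sy$. Integrate first in $x$ when $s\le1/2$, and first in $y$ otherwise.

Each map $(x,y)\mapsto(x+o_l,y+o_l)$ preserves Lebesgue measure, because $o_l$ depends only on $y-x$. The same bound therefore holds for $w^{-1}\sum_l\int_{\Gamma_l}F$, integrated over pairs of deep points.

Call $\Gamma_l$ *cheap* if $\int_{\Gamma_l}F\le\sqrt\varepsilon$. Call a pair *good* if both points are deep and at least $w/2$ of its segments are cheap. By Markov's inequality, the fraction of pairs that are not good is at most $4\varepsilon+C\sqrt\varepsilon\le\delta/2$.

*Step 3: The probability that a cheap segment is open.* Let $\Gamma$ be a cheap segment of a good pair. Its endpoints have $\sigma>7(\lambda+s_{\min})$. If it contained a point with $\sigma\le6s_{\min}$, it would contain a piece of length $s_{\min}$ on which $\sigma\le7s_{\min}$. That would give $\int_\Gamma W'\ge1$, which is impossible. By (4), $\Gamma$ is covered by finitely many Whitney cubes, all of side greater than $s_{\min}$.

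If a small Whitney cube $Q$ of side $s$ meets $\Gamma$, then $\Gamma$ contains a piece of length $s$ within distance $s$ of $Q$. On that piece $s<\sigma\le7s$, so $W\ge c\phi(s/\rho)/s$. A point $u$ lies in a bounded number of such pieces, since the corresponding cubes have disjoint interiors and sides comparable to $\sigma(u)$. Hence
$$\sum_{Q\text{ small},\ Q\cap\Gamma\ne\emptyset}\phi\big(s(Q)/\rho\big)\le C\int_\Gamma W\le C\sqrt\varepsilon\log t .$$
By (7) and independence, all these cubes are open with probability at least $t^{-C\sqrt\varepsilon}$. For small $\varepsilon$, this is at least $t^{-\theta/2}$.

*Step 4: Some segment succeeds.* Different segments meet different small cubes. So for a good pair, the probability that every cheap segment meets a small cube that is not open is at most
$$(1-t^{-\theta/2})^{w/2}\le\exp(-t^{\theta/2}/2).$$
By Markov's inequality, the good pairs for which this happens form less than a fraction $\delta/2$ of $B^2$, except with probability $C\exp(-t^{\theta/2}/2)$.

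At most $Ct^d$ Whitney cubes of side greater than $\max(\lambda,s_{\min})$ meet $B$. By (7), they are all open except with probability $Ct^de^{-cw^d}$. They include every Whitney cube that meets a connector of a good pair.

Outside these two exceptional events, more than a fraction $1-\delta$ of the pairs in $B^2$ lie in a common component of open Whitney cubes. If the components cover fractions $\pi_1,\pi_2,\dots$ of $B$, then $\max_j\pi_j\ge\sum_j\pi_j^2>1-\delta$. Thus $B$ is dominated. ∎
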